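# Geometrically Uniform Codes for Broadcast Channels: Beyond Timesharing, Short of Cover's Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine how far codes that retain the symmetry of linear codes can go on the two-receiver binary symmetric broadcast channel with flip probabilities $0<p_1<p_2<1/2$. We require only that each cloud of codewords be an orbit of some group of isometries of the Hamming cube. For vanishing block error probability, we prove that the best performance of such codes lies strictly between the timesharing limit and Cover's limit, at every ratio of two positive rates. The gain over timesharing comes from binary linear codes that act by permuting coordinates. The converse covers all isometry groups, abelian or not. If only a vanishing equivocation per bit is required, symmetric codes reach Cover's limit.

## 1. Introduction

A sender who addresses several receivers at once can do better than serve them in turn. For binary symmetric channels the optimal tradeoff is Cover's limit [1, 2]. It is attained by surrounding the codewords for the weaker receiver with randomly generated clouds. It is natural to ask how much structure such a code can have.

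Nakamura, Morelos-Zaragoza, Saad and Kabashima [3] combined two low-density parity-check codes through a triangular parity-check matrix. Their replica analysis showed a gain over timeshared codes at finite connectivity, but returned only the timesharing limit for dense matrices. They attributed this to the shape of the clouds and called for different schemes.

A linear code looks the same from each of its codewords, which is why the transmitted word drops out of such analyses. This symmetry does not require linearity. It holds for any orbit of a group of signed permutations, that is, for any *geometrically uniform* code in the sense of Slepian and Forney [4, 5]. These include linear codes, Gray images of $\mathbb Z_4$-linear codes and propelinear codes [6]. On a single binary symmetric channel the symmetry costs no rate, since linear codes achieve capacity.

The purpose of this paper is to determine whether it costs rate in broadcasting. For $0<p_1<p_2<1/2$ we prove the following.

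1. Codes with geometrically uniform clouds exceed the timesharing limit, and come within $O(R_1^2)$ of Cover's limit as the rate $R_1$ of the better receiver tends to zero. If $p_2$ is close enough to $1/2$, depending on $p_1$, timesharing is exceeded even when the whole code is a single orbit.
2. Under vanishing block error probability, no code with geometrically uniform clouds reaches Cover's limit at a point where both rates are positive.
3. Under vanishing equivocation per bit, single-orbit codes reach all of Cover's region.

The earlier limitations known to us concern groups that act letter by letter. Ahlswede [7] showed that linear codes can miss the capacity of an asymmetric channel, and Como and Fagnani [8] determined the capacity of abelian group codes on symmetric channels. Erez, Ordentlich and Shamai [9] sharpened entropy bounds for binary linear codes. Nonlinear clouds for the present channel were designed in [10]. Here the group may permute all coordinates and may change with the code length, so that the clouds can be biased.

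Two of our tools have clear antecedents. Commutators were used to produce words of low weight in nonabelian group codes in [11]. Linear codes over pulse positions were used for covert communication in [12].

Section 2 recalls the channel, and section 3 introduces the codes. Section 4 analyzes a cloud that would saturate Cover's limit and shows that it cannot exist. The three theorems are stated and proved in section 5, and section 6 concludes.

## 2. Broadcast channel

We use the alphabet $\{+1,-1\}$ and natural logarithms. The Hamming distance is $d$, and its restriction to a set $S$ of coordinates is $d_S$. The binary entropy is $h$, and $a*b=a(1-b)+(1-a)b$.

Independent uniform messages $W_1,W_2$ are encoded as $X=x(W_1,W_2)\in\{\pm1\}^N$. Receiver $i$ observes $Y_i$ through a binary symmetric channel with flip probability $p_i$ and estimates $W_i$. Throughout, $0<p_1<p_2<1/2$ and $c_i=\ln2-h(p_i)$. For fixed $w_2$, the words $x(w_1,w_2)$ are assumed distinct, and they form a *cloud*.

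A class of codes *achieves* $(R_1,R_2)$ if it contains a sequence with $N\to\infty$ whose rates tend to this pair and whose average block error probabilities tend to zero. The set of achieved pairs is closed.

The timesharing limit is the line $R_1/c_1+R_2/c_2=1$. Cover's limit, the boundary of the capacity region, is the curve

$$R_1=h(\delta*p_1)-h(p_1),\qquad R_2=\ln2-h(\delta*p_2),\qquad 0\le\delta\le\tfrac12. \tag{1}$$

## 3. Geometrically uniform codes

An isometry $g$ of the cube is a signed permutation, $ge_i=\pm e_{g(i)}$, where the $e_i$ are the unit vectors. It is *trivial on* $S$ if $ge_i=e_i$ for all $i\in S$. It is *supported on* $S$ if it is trivial on the complement. A set of words is geometrically uniform if some group of isometries acts transitively on it.

A broadcast code has *uniform clouds* if each cloud is geometrically uniform. It is *fully symmetric* if its clouds are disjoint and are permuted by a group that is transitive on the whole code. Fully symmetric codes have uniform clouds, and both classes are closed under concatenation. The codes of [3] are fully symmetric under sign changes alone.

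We now let a linear code act differently. Divide the coordinates into frames of length $L=2^r\ge4$, with positions indexed by $\mathbb F_2^r$. Let $v(s)$ be the frame that equals $-1$ at position $s$ and $+1$ elsewhere, and extend $v$ to strings of frames. Adding a vector to $s$ permutes the positions.

Encode $W_1$ into a string $s$ by a coset of a binary linear code, encode $W_2$ into a word $u$, and send the componentwise product $u\,v(s)$.

* In **scheme I**, $u$ ranges over a coset of a binary linear code of length $N$. Each cloud is an orbit of the first linear code, so the clouds are uniform.
* In **scheme II**, $u$ equals a constant $(-1)^{\sigma_j}$ on the $j$th frame, and $\sigma$ ranges over a coset of a binary linear code. The pairs $(s,\sigma)$ form a coset of a linearly combined code with zero off-diagonal block. That linear code acts by permuting positions and reversing whole frames, so the scheme is fully symmetric.

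For one frame, with $s$ and $\sigma$ uniform and flip probability $p$, let $I_L(p)$ be the information that the output carries about $s$ when $v(s)$ is sent. Let $I'_L(p)$ be the information that it carries about $\sigma$ when $(-1)^\sigma v(s)$ is sent.

**Lemma 1.** *Using all sufficiently large lengths, schemes I and II achieve, respectively,*

$$\Big(\frac{I_L(p_1)}L,\ c_2-\frac{I_L(p_2)}L\Big)\qquad\text{and}\qquad\Big(\frac{I_L(p_1)}L,\ \frac{I'_L(p_2)}L\Big). \tag{2}$$

*Proof.* Choose the generator matrices and coset offsets uniformly at random. Codewords are then uniform and pairwise independent, which suffices to achieve the mutual information of a memoryless channel under uniform input [13, section 6.2]. The matrices have full rank with probability tending to one.

Because of the random offset, receiver 2 may treat $v(s)$ as noise that is independent from frame to frame. In scheme I the total noise has entropy $I_L(p_2)+Lh(p_2)$ per frame. In scheme II the information per frame is $I'_L(p_2)$. Receiver 1 degrades its output to find $u$ in the same way, removes $u$ from its original output, and decodes $s$. Lengths not divisible by $L$ are padded with constant bits. ∎

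## 4. Analysis of a cloud

Fix $p,\delta\in(0,1/2)$ and put $q=\delta*p$ and $R=h(q)-h(p)$. Channel outputs refer to flip probability $p$ unless stated otherwise.

For a geometrically uniform set $C$, let $e(C)$ be the probability that some other word of $C$ is at least as close to the output as the word sent. By symmetry it does not depend on the word sent. Nearest-neighbour decoding errs with probability at most $e(C)$ on every word, and every decoder has average error at least $e(C)/2$.

Call a sequence of pairs $(C,\Gamma)$, with $\Gamma$ transitive on $C\subset\{\pm1\}^N$, *critical* if

* (C1) $\ln|C|=NR+o(N)$;
* (C2) $e(C)\to0$;
* (C3) some ball of radius $\delta N+o(N)$ contains a fraction $e^{-o(N)}$ of $C$.

We show that Cover's limit requires a critical sequence, that its groups can be taken nilpotent, and that nilpotent groups are impossible.

### 4.1. Macroscopic analysis – entropy balance

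**Lemma 2.** *If codes with uniform clouds achieve the point (1) with $0<\delta<1/2$, there is a critical sequence with $p=p_1$.*

*Proof.* We may generate $Y_2$ from $Y_1$ by further independent flips. Fano's inequality gives

$$H(Y_1|W_2)\ge Nh(\delta*p_1)-o(N),\qquad H(Y_2|W_2)\le Nh(\delta*p_2)+o(N).$$

Order the coordinates at random. Let $t_j\le1/2$ be the smaller posterior probability of the $j$th input bit, given the order, $W_2$ and the first $j-1$ bits of $Y_1$. The chain rule and degradedness give

$$\sum_j\mathbb E\,h(t_j*p_1)=H(Y_1|W_2),\qquad \sum_j\mathbb E\,h(t_j*p_2)\le H(Y_2|W_2).$$

As in [2], $h(t*p_2)$ is an increasing, strictly convex function of $h(t*p_1)$ for $0\le t\le1/2$. Indeed, with $\theta_i=1-2p_i$ and $\tau=1-2t$, the slope is
$$\frac{\theta_2\operatorname{artanh}(\theta_2\tau)}{\theta_1\operatorname{artanh}(\theta_1\tau)}.$$
This decreases strictly in $\tau$, because $z\operatorname{artanh}'(z)/\operatorname{artanh}z$ increases strictly.

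Hence, for some $\lambda>0$, the function $h(t*p_2)-\lambda h(t*p_1)$ has its unique minimum at $t=\delta$. The relations above then force $\sum_j\mathbb E|t_j-\delta|=o(N)$. In particular, $\mathbb Et_j\le\delta+o(1)$ for some $j=o(N)$. So there is a fixed set $S$ of $o(N)$ coordinates such that the bitwise estimate $u$ of $X$ from $W_2$ and $(Y_1)_S$ satisfies $\mathbb E\,d(X,u)\le\delta N+o(N)$.

If $\zeta\to0$ slowly enough, Markov's inequality gives $d(X,u)\le(\delta+\zeta)N$ with probability at least $\zeta$. It also shows that the clouds with $e(C)>\zeta$ have total probability at most $\zeta/2$. Thus, in some cloud with $e(C)\le\zeta$, the distance bound has conditional probability at least $\zeta/2$. In that cloud $u$ takes at most $2^{|S|}$ values, and (C3) follows. ∎

Let $Q_u$ be the law obtained by flipping each bit of $u$ independently with probability $q$.

**Lemma 3.** *Let $(C,\Gamma)$ be critical.*

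*(a) A geometrically uniform subset $C'\subset C$ with $|C'|\ge e^{-o(N)}|C|$ is critical. This applies to every orbit in $C$ of a subgroup of index $e^{o(N)}$.*

*(b) If $X\in C$ is random, with $H(X)\ge NR-o(N)$ and $\mathbb E\,d(X,u)\le\delta N+o(N)$ for a fixed word $u$, then its output satisfies $D(P_Y\|Q_u)=o(N)$.*

*Proof.* (a) Conditions (C1) and (C2) are inherited. Move the ball of (C3) by a uniform element of $\Gamma$. The expected fraction of $C'$ that it contains equals the original fraction of $C$.

(b) By Fano's inequality, $H(Y)=H(X)+Nh(p)-H(X|Y)\ge Nh(q)-o(N)$. Since $\mathbb E\,d(Y,u)\le qN+o(N)$, we also have $-\mathbb E\ln Q_u(Y)\le Nh(q)+o(N)$. ∎

### 4.2. Microscopic analysis – reduction of the group

In each orbit of $\Gamma$ on the coordinates, choose a maximal chain of blocks of imprimitivity, from a single coordinate up to the orbit. The images of these blocks under $\Gamma$ are the *nodes* of a forest. Nodes on one level of a tree have equal size. The stabilizer of a non-leaf node $v$ acts primitively on its $k_v\ge2$ children.

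We use four published facts.

* **(F1)** A primitive group of degree $k$ that does not contain the alternating group $\mathrm{Alt}(k)$ has order less than $50k^{\sqrt k}$ [14].
* **(F2)** A subdirect product of nonabelian finite simple groups is a direct product of diagonal subgroups [15]. Also, for $k\ge7$ every automorphism of $\mathrm{Alt}(k)$ is induced by relabelling the points.
* **(F3)** Any law $P$ on the cube can be coupled with a product law $Q$ at expected distance at most $\sqrt{N D(P\|Q)/2}$ [16].
* **(F4)** Let $\mathcal F$ be an event in a finite product probability space. Let $f(x)$ be the minimum, over $x',x''\in\mathcal F$, of the number of coordinates at which $x$ agrees with neither $x'$ nor $x''$. Then $\mathbb E\,2^f\le\Pr(\mathcal F)^{-2}$ [17, Theorem 3.1.1].

**Lemma 4.** *Suppose a critical sequence has coordinate orbits of size at most $m$, where $m\to\infty$. Then some critical sequence has coordinate orbits of size at most $16\ln^8m$.*

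*Proof.* Choose a prime $\ell$ between $\ln^2m$ and $2\ln^2m$.

*Step 1: isolating alternating groups.* Call a node large if its size is at least $\ell$. There are at most $2N/\ell$ large nodes, so the subgroup fixing each of them has index at most $m^{2N/\ell}=e^{o(N)}$.

Impose a further condition at each minimal large node $v$ with $k_v\ge\ell$. If the primitive group at $v$ contains $\mathrm{Alt}(k_v)$, require the children to be permuted evenly. Otherwise require them to be fixed. By (F1), and since these $k_v$ sum to at most $N$, the index remains $e^{o(N)}$.

The resulting subgroup is normal in $\Gamma$. On the children of each such $v$ it therefore induces either the trivial group or $\mathrm{Alt}(k_v)$. By Lemma 3(a), we may replace $\Gamma$ by this subgroup and $C$ by one of its orbits. We keep the original forest.

Partition the coordinates into *pieces* of three kinds: roots of size less than $\ell$, minimal large nodes with $k_v<\ell$, and children of the other minimal large nodes. Pieces have size less than $\ell^2$. An element fixing a piece acts on it within a wreath product of $\mathbb Z_2$ and symmetric groups of degree less than $\ell$. Its order on the piece is therefore prime to $\ell$.

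By (F2), we can merge pieces that move in parallel into *cells*. This gives disjoint *domains* $\Omega$, each consisting of $k_\Omega\ge\ell$ cells of a common size $\sigma_\Omega$. The group induces the full product $\prod_\Omega\mathrm{Alt}(k_\Omega)$ on the cells, and it fixes every piece outside the domains. Moreover:

> **(P)** Every $\ell$-cycle of cells in a domain is induced by an element of $\Gamma$ supported on those $\ell$ cells.

To see this, take any element that induces the cycle and fixes all other cells. Raise it to a power that is $1$ modulo $\ell$ and divisible by its orders on all fixed pieces.

Call a domain *long* if $k_\Omega\ge\ell^3$. For $\eta>0$, call a long domain *heavy* if $\ln k_\Omega\ge\eta\sigma_\Omega$. Steps 2–4 prove that, for fixed $\eta$, the heavy domains cover $o(N)$ coordinates. Suppose instead that they cover a positive fraction along a subsequence.

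*Step 2: a competing word under stronger noise.* Set aside $\ell$ cells in each heavy domain as its *reserve*. The subgroup $\Gamma_1$ that is trivial on all reserves has index at most $(2m)^{N/\ell^2}=e^{o(N)}$. Take an orbit of $\Gamma_1$ in $C$, which is critical. Let $X$ be uniform on its intersection with the ball of (C3), whose centre we call $u$, and let $Y$ be the output.

For a constant $\varepsilon>0$, put $\gamma=\varepsilon(q-p)/4$ and $\Lambda=\lceil2/\gamma\rceil$. Since $\Lambda=O(1/\varepsilon)$, we can fix $\varepsilon$ so small that

$$\frac{\varepsilon^2}{\eta\,p(1-p)}\le\frac1{12\Lambda}. \tag{3}$$

Obtain $Y'$ from $Y$ by redrawing each bit from $Q_u$, independently with probability $\varepsilon$. Given $X$, the bits of $Y'$ are independent, with flip probabilities in $[p+4\gamma,p+\varepsilon]$.

Redrawing preserves $Q_u$. By Lemma 3(b) and data processing, both $Y$ and $Y'$ have divergence $o(N)$ from $Q_u$. By (F3), we can couple $(X,Y')$ with a copy $(X^*,Y^*)$ of $(X,Y)$ so that $\mathbb E\,d(Y',Y^*)=o(N)$. Summing over the heavy domains,

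$$\sum_\Omega\mathbb E\big[d_\Omega(X,Y')-d_\Omega(X^*,Y')\big]\ge4\gamma\sum_\Omega|\Omega|-o(N).$$

Some heavy domain $\Omega$, with $k$ cells of size $\sigma$, therefore contributes at least $2\gamma k\sigma$. The difference is at most $k\sigma$, so with probability at least $\gamma$,

$$d_\Omega(X,Y')-d_\Omega(X^*,Y')\ge\gamma k\sigma. \tag{4}$$

*Step 3: cutting the competitor into local moves.* Write $X^*=gX$ with $g\in\Gamma_1$, and consider the cycles of $g$ on the non-reserve cells of $\Omega$. A cycle shorter than $\Lambda$ is called a *closed arc*. Cut every other cycle into *open arcs* of consecutive cells, with lengths in $[\Lambda,2\Lambda)$.

For a closed arc $\alpha$ put $T_\alpha=\alpha$. For an open arc, let $T_\alpha$ be $\alpha$ without its last cell. In both cases $T_\alpha\cup gT_\alpha\subset\alpha$.

Eventually $\ell\ge4\Lambda$. Then (P) gives an element $a$ that is supported on $T_\alpha$ and the reserve, and that maps $T_\alpha$ into the reserve. Put
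$$g_\alpha=(ga^{-1}g^{-1})\,a .$$
Because $g$ is trivial on the reserve, $g_\alpha$ is supported on $\alpha$ and the reserve, and it agrees with $g$ on $T_\alpha$.

For any family $F$ of arcs, the word $X_F=\big(\prod_{\alpha\in F}g_\alpha\big)X$ thus belongs to $C$. It agrees with $X^*$ on $gT_\alpha$ for each $\alpha\in F$, and with $X$ outside the arcs of $F$ and the reserve. On each $\alpha\in F$, it is closer to $Y'$ than $X$ is by at least

$$\Delta_\alpha=d_\alpha(X,Y')-d_\alpha(X^*,Y')-\sigma\,\mathbf 1\{\alpha\text{ open}\}.$$

There are at most $k/\Lambda\le\gamma k/2$ open arcs, and $X^*=X$ on the reserve. So (4) implies $\sum_\alpha\Delta_\alpha\ge\gamma k\sigma/2$. Call an arc *good* if $\Delta_\alpha\ge\gamma\sigma/4$. There are at most $k$ arcs, each with $\Delta_\alpha\le2\Lambda\sigma$. Hence, on the event (4), at least $\gamma k/(8\Lambda)$ arcs are good.

*Step 4: returning to the true noise.* Given $X$, let $\pi$ and $\pi'$ be the laws of $Y$ and $Y'$ on one cell of $\Omega$. Build $Y^\circ$ by maximal coupling, independently in each cell. That is, keep $Y'$ on the cell with probability $\min\{1,\pi(Y')/\pi'(Y')\}$, and otherwise draw from the residual law. Use fresh channel noise outside $\Omega$. Then $Y^\circ$ is a true channel output of $X$.

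By (3) and heaviness,

$$\mathbb E\frac{\pi'(Y')}{\pi(Y')}\le\exp\frac{\sigma\varepsilon^2}{p(1-p)}\le k^{1/(12\Lambda)}.$$

By Markov's inequality, with probability $1-o(1)$ this ratio exceeds $k^{1/(6\Lambda)}$ in only $o(k)$ cells. Conditionally on $(X,X^*,Y')$, the good arcs containing no such cell are kept in full independently, each with probability at least $k^{-1/3}$.

Thus, with probability at least $\gamma-o(1)$, the family $F$ of good arcs kept in full has at least $\sqrt k$ members. Since $k\ge\ell^3$, we then have

$$d(X,Y^\circ)-d(X_F,Y^\circ)\ge\gamma\sigma\sqrt k/4-\ell\sigma>0$$

for large $N$. This contradicts (C2).

*Step 5: fixing the cells.* We may now let $\eta\to0$ so slowly that the heavy domains still cover $o(N)$ coordinates. Let $K$ be the subgroup fixing every cell of every long domain. Its coordinate orbits have size at most $\ell^4$.

Let $M$ be generated by the elements (P) of the heavy domains. It induces all even permutations of their cells and is supported on $o(N)$ coordinates, so $|Mx|=e^{o(N)}$ for $x\in C$. The other long domains admit at most $\prod k_\Omega!\le e^{\eta N}$ cell permutations. Choose a representative in $\Gamma$ for each one that occurs, fixing the heavy cells.

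Every element of $\Gamma$ is a product, from left to right, of an element of $K$, a representative and an element of $M$. So $C$ splits into $e^{o(N)}$ orbits of $K$, and Lemma 3(a) applies to the largest. ∎

**Lemma 5.** *If there is a critical sequence, there is one with nilpotent groups.*

*Proof.* Apply Lemma 4 twice, starting from $m=N$. The coordinate orbits then have size at most $B=\lceil(\ln\ln N)^9\rceil$. We call them *sectors* and keep this partition fixed.

*Step 1: minimum distance.* Put $d_0=\ln N/(2\ln(1/p))$ and fix $x\in C$. Consider the nonempty sets of size at most $d_0$ on which another word of $C$ differs from $x$, and choose a maximal disjoint family of them. Each member is entirely flipped with probability at least $N^{-1/2}$, independently of the others. By (C2), the family eventually has at most $\sqrt N$ members.

The subgroup trivial on their union has index at most $(2N)^{d_0\sqrt N}=e^{o(N)}$. By maximality, its orbit through $x$ has minimum distance greater than $d_0$. Replace $C$ by this orbit.

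*Step 2: a faithful group.* Call two coordinates of a sector equivalent if their product is constant on $C$. Any isometry preserving $C$ and the sectors permutes the equivalence classes. Any permutation within classes can be given signs so that it fixes every word of $C$.

We may therefore replace $\Gamma$ by the group of all isometries that preserve $C$, preserve each sector, and are increasing on each class. It is still transitive on $C$. An element of it that fixes every word maps each class to itself, and so is the identity. By Step 1, no element other than the identity is supported on $d_0$ or fewer coordinates.

*Step 3: random pinning.* Let $S$ contain each sector independently with probability $1/B$. Let $\Gamma_S$ be the normal subgroup trivial on $S$, and let $G_\beta(S)$ be its restriction to a sector $\beta$.

The isometry group of $\beta$ has order at most $(2B)^B\le2^{B^2}$, so it has at most $2^{B^4}$ subgroups. Call a subgroup $G$ *likely* if the event $\mathcal F=\{S:G_\beta(S)=G\}$ has probability at least $2^{-2B^4}$. Then $G_\beta(S)$ is likely with probability at least $1-2^{-B^4}$.

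Every likely $G$ is nilpotent. Indeed, (F4) gives $\mathbb Ef\le4B^4$. Colour the sectors uniformly with $B$ colours, so that each colour class is distributed as $S$. For some colouring, the values of $f$ on the classes sum to at most $4B^5$. This yields $S_1,\dots,S_{2B}\in\mathcal F$ covering all but $4B^5$ sectors, and hence all but $4B^6<d_0$ coordinates. By normality and Step 2,

$$[\Gamma_{S_1},\dots,\Gamma_{S_{2B}}]\subset\bigcap_j\Gamma_{S_j}=1.$$

Restricting to $\beta$ gives $[G,\dots,G]=1$.

Now fix $S$ such that the sectors in $S$, together with those whose $G_\beta(S)$ is not likely, contain at most $2N/B$ coordinates. The subgroup trivial on all these coordinates has index at most $(2B)^{2N/B}=e^{o(N)}$. It embeds in a product of nilpotent groups, and Lemma 3(a) finishes the proof. ∎

### 4.3. Conserved quantities – nilpotent groups

A primitive nilpotent permutation group is cyclic of prime order. In the forest of a nilpotent group, the stabilizer of a node therefore rotates its children cyclically. We show that such a group conserves so many quantities that the output cannot be close to a product law.

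For a permutation group $G$ on a finite set $w$, let $X^0\in\{\pm1\}^w$ have independent bits equal to $-1$ with probability $\delta$, and let $Y^0$ be its output. Define
$$J(G)=I(GX^0;Y^0),$$
where $GX^0$ is the orbit of $X^0$. This is positive, because the orbit determines the weight.

**Lemma 6.** *$J(G)\to\infty$ as $|w|\to\infty$, uniformly over transitive nilpotent groups $G$.*

*Proof.* Classify an unordered pair of coordinates by the level of its lowest common node $v$, and by the cyclic distance between the two children involved. This class is invariant under $G$. The number $r$ of orbits $E_1,\dots,E_r$ on pairs thus satisfies
$$r\ge\sum_{\text{levels}}\lfloor k_v/2\rfloor\ge\sum_{\text{levels}}\log_3k_v=\log_3|w|.$$

Normalize the bits of $X^0$ and $Y^0$ to variables $\hat x_i,\hat y_i$ of mean zero and variance one. Their correlation $\rho>0$ depends only on $p$ and $\delta$. Put

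$$f_j(z)=|E_j|^{-1/2}\sum_{\{i,i'\}\in E_j}z_iz_{i'},\qquad \Phi=\sum_{j=1}^rf_j(\hat x)f_j(\hat y).$$

Then $\Phi$ is a function of $GX^0$ and $Y^0$. If these two were independent, orthonormality of the $f_j$ would give $\mathbb E\Phi^2=r$. The event $\Phi\ge r\rho^2/2$ would then have probability at most $4/(r\rho^4)$.

Under the joint law, $\mathbb E\Phi=r\rho^2$. By hypercontractivity [18, chapter 10], a multilinear quadratic in independent, identically distributed two-valued variables has $L^4$ norm at most a constant times its $L^2$ norm, the constant depending only on their law. Hence $\|\Phi\|_2=O(r)$. By the Paley–Zygmund inequality, the same event has probability at least some $\xi=\xi(p,\delta)>0$.

For large $r$, data processing gives $J(G)\ge\xi\ln(r\rho^4/4)-\ln2$. ∎

**Lemma 7.** *No critical sequence has nilpotent groups.*

*Proof.* Suppose one does. Let $\mathcal V$ be a set of non-leaf nodes that is closed under taking ancestors, and let $K_{\mathcal V}$ fix every child of every node of $\mathcal V$. Descending through the forest gives

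$$\ln[\Gamma:K_{\mathcal V}]\le\sum_{v\in\mathcal V}\ln k_v. \tag{5}$$

*Step 1: removing sign changes.* Take for $\mathcal V$ the nodes of size greater than a constant $b\ge3$. Sizes at least double along each branch, so

$$\sum_{v\in\mathcal V}\ln k_v\le\sum_i\sum_{v\in\mathcal V,\ v\ni i}\frac{\ln|v|}{|v|}=O\Big(\frac{N\ln b}{b}\Big).$$

The coordinate orbits of $K_{\mathcal V}$ have size at most $b$. Thus the subgroup $\Gamma_S$ trivial on a coordinate set $S$ has index at most $e^{O(N\ln b/b)}(2b)^{|S|}$. Since $b$ is arbitrary, this index is $e^{o(N)}$ whenever $|S|=o(N)$.

We choose $S$ by a pinning argument in the manner of [19]. Fix $x\in C$, and let $g$ be uniform among the elements that carry $x$ into the ball of (C3), with centre $u$. The law of $g$ has divergence $\Delta=o(N)$ from the uniform law on $\Gamma$. Put $z_i=g^{-1}e_i$, which determines the bit $(gx)_i$.

Apply the chain rule to the $z_i$ at $t=\lceil\sqrt{N(\Delta+1)}\rceil$ independent uniform coordinates. It gives a set $S$, with $|S|<t$, such that the conditional divergence between the two laws of $z_i$ given $z_S$, averaged over $i$, is at most $\Delta/t=o(1)$.

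Under the uniform law and given $z_S$, the word $gx$ is uniform on an orbit of $\Gamma_S$. By Pinsker's inequality, some such orbit has mean distance at most $\delta N+o(N)$ from $u$. Replace $(C,\Gamma)$ by this orbit and $\Gamma_S$, and let $X$ be uniform on $C$.

Reverse coordinates so that $\mu=\mathbb EX$ has nonnegative entries. The all-ones word then minimizes the mean distance to $X$. Lemma 3(b) gives

$$D(P_Y\|Q)=o(N), \tag{6}$$

where $Q$ is centred at that word. A coordinate with $\mu_i=0$ contributes a positive constant to (6). So $U=\{i:\mu_i>0\}$ contains $N-o(N)$ coordinates. Since $\Gamma$ fixes $\mu$, it preserves $U$ and acts on it without sign changes.

*Step 2: choosing windows.* Take a forest for the new group on $U$. For a node $w$, let $G_w$ be the transitive nilpotent group induced on $w$ by its stabilizer.

By Lemma 6, fix $b\ge2$ such that $J(G_w)\ge2$ whenever $|w|\ge b$. Fix $J_0>0$ such that $J(G_w)\ge J_0$ whenever $|w|<b$. Finally, fix $b'\ge b$ such that $J_0s/(2b)\ge1+\ln s$ for all $s>b'$.

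Call a node *basic* if it is minimal among the nodes of size at least $b$. Partition $U$ into *windows* of three kinds:

* roots of size less than $b$;
* basic nodes of size at most $b'$;
* children of basic nodes of size greater than $b'$.

Every window has size at most $b'$. Let $\mathcal V$ consist of the proper ancestors of windows, and put $K=K_{\mathcal V}$.

Since $\ln k\le k-1$, the proper ancestors of basic nodes contribute at most $1$ per basic node to (5). A basic node of size $s>b'$ contributes at most a further $\ln s$, and it contains at least $s/b$ windows. Subtract these contributions from the values of $J$. What remains is at least $J_0$ for a small root, at least $1$ for a basic node of size at most $b'$, and at least $J_0s/(2b)$ for a basic node of size $s>b'$. Therefore, with the sum taken over windows,

$$\sum_wJ(G_w)\ge\ln[\Gamma:K]+J_1|U|,\qquad J_1=\min\Big\{\frac{J_0}{2b},\frac1{b'}\Big\}>0. \tag{7}$$

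*Step 3: comparison with the output.* Let $O_w=G_wX_w$ and $O=(O_w)_w$. This vector is constant on orbits of $K$, so it takes at most $[\Gamma:K]$ values. By (6),

$$\Big[\sum_wH(Y_w)-H(Y_U)\Big]+\sum_wD(P_{Y_w}\|Q_w)=o(N), \tag{8}$$

and both terms are nonnegative. Hence

$$\ln[\Gamma:K]\ge I(O;Y_U)\ge H(Y_U)-\sum_wH(Y_w|O_w)\ge\sum_wI(O_w;Y_w)-o(N).$$

By (8), on all but $o(N)$ windows the law of $Y_w$ is within $o(1)$ of $Q_w$. Windows have bounded size, and the channel matrix is invertible. On these windows the law of $X_w$ is therefore within $o(1)$ of that of $X^0$.

Only finitely many permutation groups occur on the windows, so continuity gives $\sum_wI(O_w;Y_w)=\sum_wJ(G_w)+o(N)$. This contradicts (7). ∎

## 5. Results

We first evaluate the schemes of section 3.

**Theorem 1.** *Let $0<p_1<p_2<1/2$.*

*(a) At every ratio $R_1/R_2\in(0,\infty)$, codes with uniform clouds achieve a pair with $R_1/c_1+R_2/c_2>1$. As $R_1\to0$, they achieve a rate $R_2$ within $O(R_1^2)$ of Cover's limit, the constant depending on $p_1$ and $p_2$.*

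*(b) For each $p_1$ there is $p^*<1/2$ such that, for $p_2>p^*$, fully symmetric codes exceed the timesharing limit at every such ratio.*

*Proof.* Put $\kappa(p)=(1-2p)\ln\frac{1-p}p$ and $\kappa_i=\kappa(p_i)$. Let $P_s$ be the output law of $v(s)$, let $\bar P$ be its average over $s$, and let $P_+$ be the output law of the all-ones frame. Then $D(P_s\|P_+)=\kappa(p)$, so
$$I_L(p)=\kappa(p)-D(\bar P\|P_+).$$
Under $P_+$, the ratio $\bar P/P_+$ is the average of $L$ independent variables of mean one and variance $(1-2p)^2/(p(1-p))$. Bounding the divergence by the $\chi^2$-divergence gives

$$\kappa(p)-\frac{(1-2p)^2}{Lp(1-p)}\le I_L(p)\le\kappa(p). \tag{9}$$

With $\theta=1-2p$, we have

$$\ln2-h(p)=\sum_{j\ge1}\frac{\theta^{2j}}{2j(2j-1)},\qquad \kappa(p)=\sum_{j\ge1}4j\,\frac{\theta^{2j}}{2j(2j-1)}.$$

The ratio of the second series to the first is a weighted mean of $4j$, and it increases strictly with $\theta$. Thus $\kappa_1/c_1>\kappa_2/c_2>4$.

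(a) By (2) and (9), scheme I achieves $R_1=\kappa_1/L+O(L^{-2})$ and $R_2=c_2-\kappa_2/L+O(L^{-2})$. Hence

$$\frac{R_1}{c_1}+\frac{R_2}{c_2}=1+\frac1L\Big(\frac{\kappa_1}{c_1}-\frac{\kappa_2}{c_2}\Big)+O(L^{-2})>1$$

for large $L$. Concatenation with linear codes achieving $(c_1,0)$ or $(0,c_2)$ extends this to every ratio.

Concatenating the schemes with frame lengths $L$ and $2L$ gives $R_2=c_2-(\kappa_2/\kappa_1)R_1+O(R_1^2)$ for all small $R_1$. Expanding (1) at $\delta=0$ gives the same expression.

(b) Fix $L$ and let $\theta=1-2p_2\to0$. Given $\sigma$, the density of the frame output relative to the uniform law is
$$1+(-1)^\sigma\theta\,(1-2/L)\sum_iy_i+O(\theta^2).$$
So $I'_L(p_2)=L(1-2/L)^2\theta^2/2+O(\theta^3)$, while $c_2=\theta^2/2+O(\theta^4)$. For scheme II, therefore,

$$\frac{R_1}{c_1}+\frac{R_2}{c_2}\longrightarrow\frac{I_L(p_1)}{Lc_1}+\Big(1-\frac2L\Big)^2=1+\frac{\kappa_1/c_1-4}{L}+O(L^{-2}).$$

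This exceeds one for large $L$. Concatenation again gives every ratio. ∎

For example, with $L=32$ the last limit tends to $5/32+225/256=265/256$ as $p_1\to0$.

Theorem 1 might suggest that richer groups would close the remaining gap. The analysis of section 4 excludes this.

**Theorem 2.** *Let $0<p_1<p_2<1/2$. With vanishing average block error probability, codes with uniform clouds achieve no point of Cover's limit at which $R_1>0$ and $R_2>0$. Every compact arc of such points has positive distance from the set of rates that these codes achieve.*

*Proof.* Such a point has $0<\delta<1/2$. Lemma 2 would give a critical sequence, Lemma 5 would give one with nilpotent groups, and Lemma 7 excludes this. The last assertion holds because the set of achieved pairs is closed. ∎

The groups in Theorem 2 may vary with the length and from cloud to cloud, and the arrangement of the clouds is unrestricted. The block error criterion, however, is essential.

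**Theorem 3.** *Let $0<p_1<p_2<1/2$. For every pair in Cover's capacity region there are fully symmetric codes whose rates tend to that pair and for which $H(W_i|Y_i)=o(N)$ for $i=1,2$.*

*Proof.* We apply permutation modulation [20] to the words of an inner code. It suffices to treat an interior pair. Superposition coding, followed by expurgation, gives an injective code of length $n$ with message sets of sizes $M_1,M_2$ and rates close to the pair. In this code, receiver 1 recovers both messages and receiver 2 recovers the second, each with average error at most $\epsilon$.

Take all strings of $k=tM_1M_2$ inner words in which each inner word occurs exactly $t$ times. Let a cloud consist of the strings that share the same sequence of second messages. Permutations of the $k$ frames act transitively on this code and permute the clouds.

As $t\to\infty$, there are $M_2^ke^{-o(k)}$ clouds, each of size $M_1^ke^{-o(k)}$. The rates therefore tend to those of the inner code. Each frame carries a uniformly distributed inner word, so Fano's inequality in each frame gives
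$$H(W_i|Y_i)\le k(1+\epsilon n)\ln2 .$$
Since $N=kn$, it remains to let $n\to\infty$ and $\epsilon\to0$. ∎

## 6. Summary and Conclusion

The timesharing limit found in [3] for linearly combined codes is not forced by their symmetry. Binary linear codes that act by moving pulses produce biased, geometrically uniform clouds. These clouds exceed timesharing for all $0<p_1<p_2<1/2$, and their rate curve is tangent to Cover's limit at $R_1=0$.

Symmetry nevertheless costs rate whenever both receivers are served with vanishing block error. Large alternating actions contain local rearrangements that the decoder confuses with the transmitted word. Once these are removed, reliable decoding forces the group to be essentially nilpotent. A nilpotent group conserves too many local statistics for the output to look like independent biased bits. Under the weaker criterion of Theorem 3 the local rearrangements are harmless, and the loss disappears.

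Our proof gives no numerical value for the gap in Theorem 2, and the exact region of codes with uniform clouds remains open. We also do not know whether fully symmetric codes exceed timesharing under block decoding when $p_2$ is close to $p_1$. Finally, the constructions use dense random matrices, and their performance with sparse matrices and belief propagation remains to be examined.
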